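\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title[Deviation of kernel copula estimators]{A four-quadrant proof of the iterated logarithm bound for kernel copula estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ba, Seck and Lo stated a uniform in bandwidth law of the iterated logarithm, with upper constant $3$, for three kernel copula estimators. We give a short proof that rests on one deterministic inequality and on Kiefer's classical law for the empirical distribution function. For the \textit{transformation} and \textit{mirror-reflection} estimators we obtain the optimal constant $1/2$, for every copula. For the \textit{local linear} estimator we obtain an explicit constant for every copula and every kernel. It is at most $3/4$ for unimodal kernels and $1/2$ for regular copulas. An example shows that $3$ can be exceeded when both properties fail.
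\end{abstract}

\maketitle

\section{Introduction}
Consider a random pair $(X,Y)$ whose marginal distribution functions $F$ and $G$ are continuous. Its copula $C$, in the sense of Sklar \cite{skl}, is the joint distribution function of $U=F(X)$ and $V=G(Y)$. Since $U$ and $V$ are uniform, $C$ is nondecreasing and $1$-Lipschitz in each argument.

Estimation of $C$ without a parametric model goes back to Deheuvels \cite{deh} (1979). Kernel versions followed: the mirror-reflection estimator of Gijbels and Mielniczuk \cite{gm} (1990), the local linear estimator of Chen and Huang \cite{ch} (2007), and the transformation estimator, which Omelka \textit{et al.} \cite{ogv} (2009) derived from a proposal of Fermanian \textit{et al.} \cite{frw} (2004). For each of them, Ba, Seck and Lo \cite{bsl} (2016) stated a law of the iterated logarithm (LIL) for the deviation from the mean, uniformly in the bandwidth. Their route, also taken in \cite{bsl15,sbl}, is the only one we know of. It uses entropy and variance estimates, a theorem of Mason and Swanepoel \cite{ms}, a Gaussian approximation of the empirical copula process, and the LIL of Wichura \cite{wic}.

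We replace this machinery by two deterministic facts. First, each estimator is an integral of the empirical copula, and the bandwidth enters only through the integrating measure. Second, the error of the empirical copula is, up to a negligible term, no larger than the greatest error of the empirical measure on a quadrant.

Comparing a smoothed estimator with the unsmoothed one is an old device: see Winter \cite{win} (1979) for distribution functions and Janssen \textit{et al.} \cite{jsv} (2012) for Bernstein copulas. Our decomposition of the empirical copula is the standard one, as in Segers \cite[(3.4)--(3.5)]{seg} (2012), with difference quotients in place of derivatives. We have not found the resulting quadrant bound in the literature. Earlier LILs are in \cite{deh,bz} for the empirical copula, and in \cite{ms13} for kernel distribution function estimators.

We now define the estimators. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, with empirical margins $F_n$ and $G_n$. Let $k$ be a bounded symmetric probability density on $[-1,1]$, with distribution function $K$. The pseudo-observations are $\hat U_i=\hat F_n(X_i)$ and $\hat V_i=\hat G_n(Y_i)$. They come either from \textit{ranks}, $\hat F_n=\frac n{n+1}F_n$ and $\hat G_n=\frac n{n+1}G_n$, or from \textit{smoothed margins},
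$$
\hat F_n(z)=\frac1n\sum_{i=1}^nK\Big(\frac{z-X_i}{b_{n1}}\Big),\qquad
\hat G_n(z)=\frac1n\sum_{i=1}^nK\Big(\frac{z-Y_i}{b_{n2}}\Big),
$$
where $b_{n1},b_{n2}\to0$. For $0<h<1$, all three estimators have the form
\begin{equation}\label{ge}
\hat C^{(\cdot)}_{n,h}(u,v)=\frac1n\sum_{i=1}^n w_{u,h}(\hat U_i)\,w_{v,h}(\hat V_i).
\end{equation}
The transformation estimator $(T)$ has the weights
\begin{equation}\label{tra}
w_{u,h}(x)=K\Big(\frac{\phi^{-1}(u)-\phi^{-1}(x)}h\Big),
\end{equation}
where $\phi^{-1}$ is the (left-continuous) inverse of an increasing transformation $\phi$. The local linear estimator $(LL)$ has the weights
\begin{equation}\label{lli}
w_{u,h}(x)=\int_{-\infty}^{(u-x)/h}k_{u,h}(\tau)\,d\tau,
\end{equation}
where, with $a_j=\int_{(u-1)/h}^{u/h}\tau^jk(\tau)\,d\tau$,
$$
k_{u,h}(\tau)=\frac{k(\tau)(a_2-a_1\tau)}{a_0a_2-a_1^2}\,\I\Big\{\frac{u-1}h<\tau<\frac uh\Big\}.
$$
For the mirror-reflection estimator $(MR)$, the sum over the nine images of $(\hat U_i,\hat V_i)$ factorizes, which gives
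\begin{equation}\label{mrf}
w_{u,h}(x)=\sum_{z=x,\,-x,\,2-x}\Big[K\Big(\frac{u-z}h\Big)-K\Big(\frac{-z}h\Big)\Big].
\end{equation}

Section 2 states the results and compares them with those of \cite{bsl}. Section 3 proves them. The Appendix contains an elementary bound on $k_{u,h}$ and three examples.

\section{Main results}
Put $R_n=(n/(2\log\log n))^{1/2}$, let $b_n\in(0,1)$ be any sequence tending to $0$, and define
$$
\hat D^{(\cdot)}_{n,h}=\hat C^{(\cdot)}_{n,h}-\E\hat C^{(\cdot)}_{n,h},\qquad
L^{(\cdot)}=\limsup_{n\to\infty}R_n\sup_{0<h\le b_n}\ \sup_{(u,v)\in(0,1)^2}\big|\hat D^{(\cdot)}_{n,h}(u,v)\big|.
$$
Theorems 2.1--2.3 of \cite{bsl} assert that $L^{(\cdot)}\le3$ almost surely, when $b_n\ge1/\log n$ and the supremum is restricted to $h\ge c\log n/n$.

The appendix of \cite{bsl} takes smoothed margins to be asymptotically equivalent to the empirical ones. We keep this assumption throughout the section, in the following form, where $\|\cdot\|$ is the supremum norm:
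\begin{equation}\tag{E}
R_n\big(\|\hat F_n-F_n\|+\|\hat G_n-G_n\|\big)\to0\quad\text{in probability.}
\end{equation}
It is automatic for ranks, and it is weaker than condition (16) of \cite{ogv}.

Near the boundary, $k_{u,h}$ takes negative values. Set
$$
\Lambda=\sup_{0<h\le1/2}\ \sup_{0\le u\le1}\int|k_{u,h}|.
$$
The Appendix shows that $\Lambda$ is always finite, and that $\Lambda\le2$ if $k$ is unimodal. Call $C$ \textit{regular} if $\partial_1C$ exists and is continuous on $(0,1)\times[0,1]$, and likewise $\partial_2C$ on $[0,1]\times(0,1)$. This is Condition 2.1 of \cite{seg}.

\begin{theorem}\label{t1}
For every copula and every kernel, almost surely
$$L^{(LL)}\le\frac{1+\Lambda}4 .$$
In particular $L^{(LL)}\le3$ if $\Lambda\le11$, and $L^{(LL)}\le3/4$ if $k$ is unimodal. If $C$ is regular, then $L^{(LL)}\le1/2$ almost surely for every kernel.
\end{theorem}

\begin{theorem}\label{t2}
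For every copula, every kernel and every increasing $\phi$, almost surely $L^{(T)}\le1/2$.
\end{theorem}

\begin{theorem}\label{t3}
For every copula and every kernel, almost surely $L^{(MR)}\le1/2$.
\end{theorem}

\noindent\textbf{Remark.}
\begin{itemize}
\item[1)] Theorems \ref{t2} and \ref{t3} contain their counterparts in \cite{bsl}. They need no lower bound on $h$ or $b_n$, and no derivative of $C$ or $\phi$. The constant $1/2$ is attained (Example 3).
\item[2)] We do not prove $L^{(LL)}\le3$ without qualification, because that statement is false. It fails without (E), even for the independence copula (Example 1). It can also fail under (E), for a kernel made of two narrow spikes and a copula that is continuously differentiable on $(0,1)^2$ (Example 2). Both examples use bandwidths in the range of \cite{bsl}. The argument there treats the integral of $k_{u,h}$ as a distribution function, which it is not near the boundary.
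\end{itemize}

For data-driven bandwidths, the bound in probability of \cite[Corollary 1]{bsl} holds with $0$ in place of $3$.

\begin{corollary}\label{cr1}
If $\PP(0<\hat h_n\le b_n)\to1$, then $R_n\|\hat D^{(\cdot)}_{n,\hat h_n}\|\to0$ in probability, for each of the three estimators, every copula and every kernel.
\end{corollary}

\section{Proofs}
Besides the LIL for coin tossing, the proofs use one outside result, due to Kiefer \cite{kie} (1961). \textit{For an i.i.d.\ sequence in $\mathbb R^2$ with a continuous distribution function, the supremum distance $d_n$ between the empirical and the true distribution function satisfies $\PP(\sqrt n\,d_n>r)\le c_0e^{-r^2}$ for all $r\ge 0$, with an absolute constant $c_0$, and $\limsup_nR_nd_n=1/2$ almost surely.}

Let $(U_i,V_i)=(F(X_i),G(Y_i))$. Let $\nu_n$ be the empirical measure of the first $n$ of these points minus their common law, and put
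$$
\alpha_n(x,y)=\nu_n([0,x]\times[0,y]),\qquad \Delta_n=\sup_{I,J}|\nu_n(I\times J)|,
$$
where $I$ and $J$ run over the intervals $[0,x]$ and $(x,1]$. Kiefer's theorem, applied to the four sequences $(\pm U_i,\pm V_i)$, gives
\begin{equation}\label{kie}
R_n\E\Delta_n\to0,\qquad\limsup_{n\to\infty}R_n\Delta_n\le\tfrac12\quad\text{a.s.}
\end{equation}
Put also $\delta_n=\frac1n+\max(\|\hat F_n-F_n\|,\|\hat G_n-G_n\|)$. Then
\begin{equation}\label{del}
R_n\delta_n\to0\quad\text{a.s.\ and in mean.}
\end{equation}
For ranks this holds because $\delta_n\le2/n$. For smoothed margins it follows from (E) by Lemma \ref{l1} below.

\subsection*{The quadrant bound}
Let $C_n(s,t)=\frac1n\sum_{i\le n}\I\{\hat U_i\le s,\hat V_i\le t\}$. Given $(s,t)\in[0,1]^2$, define
\begin{gather*}
x=\max\{U_i:i\le n,\ \hat U_i\le s\},\qquad y=\max\{V_i:i\le n,\ \hat V_i\le t\},\\
p=\frac{C(s,y)-C(x,y)}{s-x},\qquad q=\frac{C(s,t)-C(s,y)}{t-y},
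\end{gather*}
with $\max\emptyset=0$ and $0/0=0$. Since $C$ is a copula, $p$ and $q$ lie in $[0,1]$.

\begin{proposition}\label{p1}
Almost surely, for all $n$ and all $(s,t)\in[0,1]^2$,
\begin{equation}\label{dec}
C_n(s,t)-C(s,t)=\alpha_n(x,y)-p\,\alpha_n(x,1)-q\,\alpha_n(1,y)+r,
\end{equation}
where $|r|\le2\delta_n$. Consequently
\begin{equation}\label{quad}
\|C_n-C\|\le\Delta_n+2\delta_n.
\end{equation}
\end{proposition}

\begin{proof}
Almost surely the $U_i$ are distinct and positive, and so are the $V_i$. Each pseudo-observation lies within $\delta_n-1/n$ of the corresponding rank divided by $n$. Hence
\begin{equation}\label{edge}
|C_n(s,1)-s|\le\delta_n,\qquad|C_n(1,t)-t|\le\delta_n.
\end{equation}
Since $\hat F_n$ and $\hat G_n$ are nondecreasing, $\hat U_i\le s$ is equivalent to $U_i\le x$, and $\hat V_i\le t$ to $V_i\le y$. Thus $C_n(s,t)=C(x,y)+\alpha_n(x,y)$, and \eqref{edge} reads
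\begin{equation}\label{xy}
|s-x-\alpha_n(x,1)|\le\delta_n,\qquad|t-y-\alpha_n(1,y)|\le\delta_n.
\end{equation}
As $C(s,t)-C(x,y)=p(s-x)+q(t-y)$, this proves \eqref{dec}.

Without $r$, the right side of \eqref{dec} is an affine function of $(p,q)\in[0,1]^2$. Write $I=[0,x]$ and $J=[0,y]$, and recall that $\nu_n$ has total mass $0$. The values of this function at the four vertices are
$$
\nu_n(I\times J),\quad-\nu_n(I\times J^c),\quad-\nu_n(I^c\times J),\quad\nu_n(I^c\times J^c).
$$
Its modulus is therefore at most $\Delta_n$.
\end{proof}

\subsection*{Averaging}
We shall see that each of the three weights can be written as $w_{u,h}(\cdot)=\mu_{u,h}([\,\cdot\,,1])$, where the $\mu_{u,h}$ are nonrandom signed measures on $[0,1]$ whose total variations are bounded uniformly in $u$ and $h\le1/2$. Then \eqref{ge} becomes $\hat C^{(\cdot)}_{n,h}(u,v)=\iint C_n\,d\mu_{u,h}\,d\mu_{v,h}$, so that
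$$
\hat D^{(\cdot)}_{n,h}=Z_{n,h}-\E Z_{n,h},\qquad Z_{n,h}(u,v)=\iint(C_n-C)\,d\mu_{u,h}\,d\mu_{v,h}.
$$
By \eqref{kie}, \eqref{del} and \eqref{quad}, $R_n\E\|C_n-C\|\to0$. This proves Corollary \ref{cr1}. It also shows that $R_n\E Z_{n,h}\to0$ uniformly, so we may replace $\hat D^{(\cdot)}_{n,h}$ by $Z_{n,h}$ in the definition of $L^{(\cdot)}$.

\begin{proof}[Proof of Theorem \ref{t2}]
The weight \eqref{tra} is nonincreasing and left-continuous, with values in $[0,1]$. So $\mu_{u,h}$ is a positive measure of mass at most $1$, and $|Z_{n,h}|\le\Delta_n+2\delta_n$. Apply \eqref{kie} and \eqref{del}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Since $k$ is symmetric and $h<1$, the three terms $K(-z/h)$ in \eqref{mrf} add up to $1$. As the argument of $w_{u,h}$ crosses $[0,1]$, its three images $z$ together cross $[-1,2]$ once. The variation of $w_{u,h}$ is therefore at most that of $K$, which is $1$. So $\mu_{u,h}$ has total variation at most $1$ on $[0,1)$, and an atom at $1$ of size $w_{u,h}(1)=2K((u-1)/h)\le1$. Use \eqref{quad} on $[0,1)^2$ and \eqref{edge} on the rest of the square. This gives $|Z_{n,h}|\le\Delta_n+5\delta_n$, and we conclude as before.
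\end{proof}

\subsection*{Smoothed margins and the local linear estimator}
Let $\omega_n(\eta)$ be the supremum of the increments of $\alpha_n$ between points whose coordinates differ by at most $\eta$. Part (a) of the next lemma is a familiar consequence of functional LILs. We derive it directly from Kiefer's theorem.

\begin{lemma}\label{l1}
{\rm(a)} Almost surely, $R_n\omega_n(\eta_n)\to0$ for every sequence $\eta_n\to0$.

{\rm(b)} For smoothed margins, each of {\rm(E)} and \eqref{del} is equivalent to the condition $R_n(\|\E\hat F_n-F\|+\|\E\hat G_n-G\|)\to0$.
\end{lemma}

\begin{proof}
(a) Fix $m$ and a strip $S=[\frac jm,\frac{j+2}m]\times[0,1]$, where $0\le j\le m-2$. The points $(U_i,V_i)$ that fall in $S$ form an i.i.d.\ sequence whose law $P_S$ has a continuous distribution function. Almost surely, $N\sim2n/m$ of them have index at most $n$. If $\nu'_N$ is the analogue of $\nu_n$ for this sequence, then for $Q=[0,x]\times[0,y]$,
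$$
\nu_n(Q\cap S)=\frac Nn\,\nu'_N(Q)+P_S(Q)\,\nu_n(S).
$$
Kiefer's LIL for the first term and the coin-tossing LIL for the second give $\limsup_nR_n\sup_Q|\nu_n(Q\cap S)|\le\frac32\sqrt{2/m}$. An increment of $\alpha_n$ over a horizontal step of length at most $1/m$ equals $\nu_n(Q\cap S)-\nu_n(Q'\cap S)$ for one of these strips. Vertical steps are treated alike. Hence, almost surely, $\limsup_nR_n\omega_n(1/m)\le6\sqrt{2/m}$ for all $m\ge2$.

(b) We have $\hat F_n(z)=\int F_n(z-b_{n1}\tau)k(\tau)\,d\tau$ and, almost surely, $F_n-F=\alpha_n(F(\cdot),1)$. Therefore
$$
\|(\hat F_n-F_n)-(\E\hat F_n-F)\|\le\omega_n(\eta_n)\le2\Delta_n,
$$
where $\eta_n=\sup_z[F(z+b_{n1})-F(z)]\to0$. By (a) and \eqref{kie}, the left side is $o(1/R_n)$ almost surely and in mean. The same holds for $G$. Since the biases are nonrandom, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Here $\mu_{u,h}$ has density $s\mapsto h^{-1}k_{u,h}((u-s)/h)$. It is carried by $[u-h,u+h]\cap[0,1]$ and has mass $1$. For $h\le1/2$, its positive and negative parts thus have mass at most $(1+\Lambda)/2$. If $h\le u\le1-h$, then $k_{u,h}=k$ and $\mu_{u,h}$ is a probability measure.

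Fix an outcome for which the almost sure statements above hold. Choose a subsequence, bandwidths $h_n\le b_n$ and points $(u_n,v_n)\to(u,v)\in[0,1]^2$ such that $R_n|Z_{n,h_n}(u_n,v_n)|\to L^{(LL)}$. If $(u,v)\in(0,1)^2$, both measures are eventually probability measures, and \eqref{quad} gives $L^{(LL)}\le1/2\le(1+\Lambda)/4$.

Otherwise we may assume, by symmetry, that $u\in\{0,1\}$. Then $\alpha_n(u,1)=0$ and $\alpha_n(u,v)=u\,\alpha_n(1,v)$. On the domain of integration, $(s,t)$ tends to $(u,v)$ uniformly, and so does $(x,y)$ by \eqref{xy}. By Lemma \ref{l1}(a), we may replace $(x,y)$ by $(u,v)$ in the three terms $\alpha_n$ of \eqref{dec}. This yields
\begin{equation}\label{side}
Z_{n,h_n}(u_n,v_n)=\alpha_n(1,v)\iint(u-q)\,d\mu_{u_n,h_n}\,d\mu_{v_n,h_n}+o(1/R_n).
\end{equation}
If $v\in\{0,1\}$, then $\alpha_n(1,v)=0$ and we are done. If $0<v<1$, the second measure is eventually a probability measure. As $u-q$ has constant sign and modulus at most $1$, the integral has modulus at most $(1+\Lambda)/2$. Since $|\alpha_n(1,v)|\le\Delta_n$, we get $L^{(LL)}\le(1+\Lambda)/4$.

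Suppose, in this last case, that $C$ is regular. Apart from the finitely many $t$ with $t=y$, we have $q=\partial_2C(s,t')$ for some $t'$ between $t$ and $y$. So $q\to\partial_2C(u,v)=u$ uniformly off a null set, and the integral in \eqref{side} tends to $0$. For regular $C$, the bound $1/2$ thus holds in every case.
\end{proof}

\section*{Appendix}
\noindent\textbf{The bound on $\Lambda$.} Put $m_j=\int|\tau|^jk(\tau)\,d\tau$. By the Cauchy--Schwarz inequality,
$$
\Big(\int|k_{u,h}|\Big)^2\le\frac{a_0}{(a_0a_2-a_1^2)^2}\int_{(u-1)/h}^{u/h}(a_2-a_1\tau)^2k(\tau)\,d\tau=\Big(1-\frac{a_1^2}{a_0a_2}\Big)^{-1}.
$$
For $h\le1/2$, the range of integration meets $[-1,1]$ in an interval $[-\rho,1]$ with $0\le\rho\le1$, up to reflection. As $\rho$ grows, $a_0$ and $a_2$ increase and $|a_1|$ decreases. The right side is thus largest at $\rho=0$, whence
$$
\Lambda^2\le(1-m_1^2/m_2)^{-1}<\infty.
$$
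A unimodal $k$ is a mixture of uniform densities on intervals $[-\Theta,\Theta]$. Then $m_1^2=\frac14(\E\Theta)^2\le\frac14\E\Theta^2=\frac34m_2$, and so $\Lambda\le2$.

\medskip
The examples below justify the Remark of Section 2. The theorems do not depend on them.

\medskip
\noindent\textbf{Example 1: (E) cannot be dropped.} Let $X$ and $Y$ be independent, with $Y$ uniform on $[0,1]$ and
$$
F(z)=\frac12+\frac{\operatorname{sgn}z}{2\log(e/|z|)},\qquad0<|z|\le1.
$$
Take $b_{n1}=e^{-R_n/16}$, $b_{n2}=1/n$, $h=c\log n/n$ for any $c>0$, and $u=v=\frac12$. For $z_n=b_{n1}/n$ we have $F(\pm z_n)=\frac12\pm(8+o(1))/R_n$. On $[-z_n,z_n]$, the function $\hat F_n$ stays within $\|k\|/n=o(h)$ of $\hat F_n(0)$.

The summands of $\hat F_n(0)$ are bounded, with mean $\frac12$ and variance tending to $\frac14$. By the central limit theorem, each of the events $\{\hat F_n(0)<\frac12-2h\}$ and $\{\hat F_n(0)>\frac12+2h\}$ has probability tending to $\frac12$. For large $n$, on the first event $w_{u,h}(\hat U_i)=1$ whenever $X_i\le z_n$, and on the second $w_{u,h}(\hat U_i)=0$ whenever $X_i\ge-z_n$. Since $\|\hat G_n-G\|=O_\PP(n^{-1/2})$, replacing $w_{v,h}(\hat V_i)$ by $\I\{Y_i\le\frac12\}$ changes \eqref{ge} by $O_\PP(n^{-1/2})$.

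Hence $R_n(\hat C^{(LL)}_{n,h}(\frac12,\frac12)-\frac14)$ is at least $4-o_\PP(1)$ on the first event and at most $-4+o_\PP(1)$ on the second. Wherever the mean lies, $R_n|\hat D^{(LL)}_{n,h}(\frac12,\frac12)|\ge\frac72$ with probability at least $\frac12-o(1)$. So $\PP(L^{(LL)}\ge\frac72)\ge\frac12$. Here $\|\E\hat F_n-F\|=O(1/R_n)$, so boundedness in probability in (E) would not suffice.

\medskip
\noindent\textbf{Example 2: the constant $3$ can fail under (E).} Let $k$ be uniform on $\{\theta\le|\tau|\le1\}$, with $\theta=15/16$. Let $X$ be uniform on $[0,1]$ and let $Y=\min(X,1-X)\,W$. Here $W$ is independent of $X$, has a continuous symmetric density supported near $\pm1$, and satisfies $\E|W|^{-1}=1$. Put $\psi(r)=\E[|W|^{-1}\I\{|W|\ge r\}]$. For $0<s\le\frac12$, the joint distribution function $H$ of $(X,Y)$ satisfies
$$
\partial_1H(s,z)=\PP(W\le z/s),\qquad\partial_2H(s,z)=\tfrac12\psi(|z|/s),
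$$
and the case $s\ge\frac12$ follows by symmetry. Also $G'(z)=\psi(2|z|)$, which is positive inside its support and equals $1$ near $0$. So $C$ is continuously differentiable on $(0,1)^2$, and $\partial_2C(s,t)=\frac12\psi(|t-\frac12|/s)$ near $(0,\frac12)$. Both margins are Lipschitz, so (E) holds with $b_{n1}=b_{n2}=1/n$ by Lemma \ref{l1}(b).

Take $h_n=b_n\ge1/\log n$ and $(u_n,v_n)=(0,\frac12)$. This point is allowed because $\hat D^{(LL)}_{n,h}$ is continuous at $u=0$, and the derivation of \eqref{side} applies to it. In the variables $s=h_n\sigma$ and $t=\frac12+h_n\tau$, the two measures become $\kappa(\sigma)\,d\sigma$ on $[\theta,1]$ and $k(\tau)\,d\tau$. The function $\kappa(\sigma)=k_{0,h}(-\sigma)$ does not depend on $h$, and it satisfies $\int\kappa=1$ and $\int\sigma\kappa(\sigma)\,d\sigma=0$. By \eqref{xy}, $|t-y|=o(h_n)$ uniformly. The integral in \eqref{side} therefore tends almost surely to
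$$
B=-\frac12\iint\psi(|\tau|/\sigma)\,\kappa(\sigma)k(\tau)\,d\sigma\,d\tau.
$$
As the law of $|W|$ concentrates at $1$, $\psi(r)$ tends boundedly to $\I\{r<1\}$ for $r\ne1$, and
$$
B\to-\frac12\int\frac{\sigma-\theta}{1-\theta}\,\kappa(\sigma)\,d\sigma=\frac\theta{2(1-\theta)}=\frac{15}2.
$$
Fix $W$ with $B\ge7$. The coin-tossing LIL for $\alpha_n(1,\frac12)$ then gives $L^{(LL)}\ge\frac72$ almost surely.

\medskip
\noindent\textbf{Example 3: the constant $1/2$ is attained.} Let $V=U$ if $U\le\frac12$, let $V=\frac32-U$ otherwise, and let $\phi$ be the identity. For $(s,t)$ near $(\frac35,\frac35)$ and large $n$, we have $p=q=0$ and $\alpha_n(x,y)=\alpha_n(\frac12,1)$ in \eqref{dec}. For each of the three estimators, it follows that $Z_{n,b_n}(\frac35,\frac35)=\alpha_n(\frac12,1)+o(1/R_n)$. Hence $L^{(\cdot)}\ge\frac12$ almost surely.

\end{document}
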